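\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rge}{range}

\title{Linear convergence of the augmented Lagrangian method for bilevel programs under no-gap second-order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

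\begin{document}
\maketitle

\begin{abstract}
In the no-gap second-order sufficient conditions for nonlinear and bilevel programs, the Lagrange multiplier may depend on the critical direction. The known linear rates of the augmented Lagrangian method assume instead that one multiplier is good for all directions. We close this gap. Under the no-gap condition alone, almost every multiplier is noncritical. For equality constraints, the classical method with a fixed penalty $\rho$ and stationary subproblem solutions, started near the solution with a random multiplier, converges Q-linearly with probability $1-O(\rho^{-1/3})$, even if the solution minimizes no augmented Lagrangian. For inequality constraints, an Euler characteristic formula produces a multiplier near which the method converges, unless the Hessian of the objective lies in a set of positive codimension; the exception does occur. For bilevel programs whose lower level satisfies its own no-gap condition, we obtain linear convergence, on an explicit smooth reformulation, to every bi-local solution that any criterion can recognize from second-order data. No constraint qualification, strict complementarity or convexity is required at either level.
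\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 90C46, 65K05

\noindent{\bf Keywords:} Bilevel programs, no-gap second-order conditions, augmented Lagrangian methods, critical multipliers, Euler characteristic.

\section{Introduction}
Bilevel programs describe a leader who optimizes while anticipating the optimal reaction of a follower. The model goes back to Stackelberg's theory of markets and is now used in areas from contract design to machine learning; see \cite{DZ}.

We study the problem
\[
(BP)\qquad \min\ F(x,y)\quad{\rm s.t.}\quad H(x,y)=0,\quad G(x,y)\le0,\quad y\in S(x),
\]
where $S(x)$ is the set of global minimizers of
\[
(P_x)\qquad \min_y\ f(x,y)\quad{\rm s.t.}\quad y\in Y(x):=\{y: h(x,y)=0,\ g(x,y)\le0\}.
\]
Here $x\in\R^n$, $y\in\R^m$, the mappings $G,H,g,h$ are vector valued, and all defining functions are $C^\infty$. We write $u=(x,y)$ and $\Phi=\{u:H(u)=0,\ G(u)\le0\}$.

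Many algorithms work with the first-order reformulation (FP), in which $y\in S(x)$ is replaced by the Karush--Kuhn--Tucker (KKT) system of $(P_x)$. This may change the local solutions \cite{DD}. Liu, Xu and Zhang \cite{LXZ} introduced bi-local solutions and identified them with the local solutions of (FP) under the Jacobian uniqueness conditions for the lower level: linear independence, strict complementarity and second-order sufficiency. In that case (FP) is locally a smooth problem
\[
(NLP)\qquad \min_{z\in\R^N}\ \varphi(z)\quad{\rm s.t.}\quad c(z)\in K:=\{0\}^{M_1}\times\R_-^{M-M_1}.
\]
At a feasible point $z^*$ put $L=\varphi+\lambda^Tc$, $J=\J c(z^*)$ and $Q_\lambda=\nabla^2_{zz}L(z^*,\lambda)$. Let $\Lambda$ be the set of KKT multipliers and $C=\{d:Jd\in T_K(c(z^*)),\ \nabla\varphi(z^*)^Td\le0\}$ the critical cone. The sufficient condition of \cite{LXZ} is the \emph{no-gap second-order sufficient condition} (no-gap SOSC)
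\begin{equation}\label{nogap}
\Lambda\ne\emptyset\quad\text{and}\quad \sup_{\lambda\in\Lambda}d^TQ_\lambda d>0\quad\forall d\in C\setminus\{0\}.
\end{equation}
Under the Mangasarian--Fromovitz constraint qualification (MFCQ) it is equivalent to quadratic growth \cite{BS}. Second-order conditions under other lower level assumptions are given in \cite{MZ,LXZ2,BGYZZ}.

Theorem 4.7 of \cite{LXZ} states that \eqref{nogap} gives Q-linear convergence of the augmented Lagrangian method (ALM). It relies on Fern\'andez and Solodov \cite{FS}, who assume that the method starts near one multiplier $\lambda^*$ with
\begin{equation}\label{single}
d^TQ_{\lambda^*}d>0\quad\forall d\in C\setminus\{0\}.
\end{equation}
The extension to composite problems in \cite{HS} makes the same kind of assumption. Izmailov, Kurennoy and Solodov \cite{IKS} weakened \eqref{single} to noncriticality of $\lambda^*$, for equality constraints or under strict complementarity, and showed that noncriticality is not enough otherwise; see \cite{HS2} for a recent analogue for stabilized SQP. These results presuppose a suitable multiplier and a good estimate of it.

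Condition \eqref{nogap} is much weaker than \eqref{single}. Under \eqref{nogap} and the MFCQ, Anitescu obtained rates for methods based on a nonsmooth penalty \cite{An1} or on quadratically constrained subproblems \cite{An2}. He also showed that a locally convex augmented Lagrangian need not exist \cite{An1}. A simple instance of this obstruction is
\begin{equation}\label{saddle}
\min\ -\|z\|^2\quad{\rm s.t.}\quad z_1^2-z_2^2=0,\quad z_1z_2=0.
\end{equation}
Here \eqref{nogap} holds at $0$, but the augmented Lagrangian with penalty $\rho$ has Laplacian $-4+5\rho\|z\|^2$, whatever the multiplier. So it has no local minimizer near $0$. A theory under \eqref{nogap} cannot rest on local duality, and it must admit stationary points of the subproblems, as the schemes of \cite{FS,IKS,LXZ} do.

We ask whether the no-gap condition nevertheless gives a linear rate with a bounded penalty, and whether Jacobian uniqueness is needed. Our main results are as follows.
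\begin{itemize}
\item Under \eqref{nogap} almost every multiplier is noncritical, with a quantitative estimate (Theorem \ref{generic}). For equality constraints, the ALM started with a random multiplier converges Q-linearly with probability $1-O(\rho^{-1/3})$ (Theorem \ref{alm}).
\item For inequality constraints, the ALM converges near every noncritical multiplier whose topological index is nonzero (Theorem \ref{index}), and \eqref{nogap} forces the index to be nonzero somewhere. The conclusion of \cite[Theorem 4.7]{LXZ} holds at almost every multiplier under strict complementarity, and at some multiplier for generic objective Hessians (Theorem \ref{euler}). It can fail at every multiplier (Example \ref{counter}).
\item Suppose that the lower level satisfies its no-gap condition in Fritz John form. Every bi-local solution that is determined by second-order data then satisfies \eqref{nogap} for an explicit smooth problem with a rank constraint (Theorem \ref{reduce}). The ALM therefore converges linearly to it (Theorem \ref{main}), even when it is not a local solution of (FP). The same holds for classical local solutions with finitely many follower responses.
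\end{itemize}

Section 2 fixes the solution concepts and Section 3 treats the lower level problem. Section 4 contains the optimality conditions and the convergence theorems, and Section 5 concludes.

As for notation, $\B_\delta(a)$ is the closed ball, $\Sp$ is the unit sphere, and $\J$ denotes a Jacobian. For a closed convex set $D$, we write $\Pi_D$, $T_D$, $N_D$ and $\ri D$ for the projection, tangent cone, normal cone and relative interior. The polar of $K$ is $K^\circ$, and $t_+=\max\{t,0\}$.

\section{Solution concepts}
We use the following notion from \cite{LXZ}, with a positive radius function.

\begin{definition}\label{biloc}
A point $u^*=(x^*,y^*)\in\Phi$ is a \emph{bi-local solution} of (BP) if there are $\delta_0>0$ and $\eta:(0,\delta_0]\to(0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, such that for every $\delta\in(0,\delta_0]$ the sets
\[
S_\delta(x)={\rm argmin}\{f(x,y):y\in Y(x)\cap\B_{\eta(\delta)}(y^*)\}
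\]
satisfy $y^*\in S_\delta(x^*)$, and $F(u)\ge F(u^*)$ whenever $u\in\Phi$, $x\in\B_\delta(x^*)$ and $y\in S_\delta(x)$.
\end{definition}

To treat all second-order sufficient conditions at once, we borrow the idea of a sufficient jet from singularity theory \cite{Kuo}.

\begin{definition}
The \emph{second-order data} of (BP) at $u^*$ are the Taylor polynomials of degree two at $u^*$ of
\[
F,\ G,\ H,\ f,\ g,\ h,\ \nabla_yf,\ \J_yg,\ \J_yh .
\]
A bi-local solution $u^*$ is \emph{certified} if it is a bi-local solution of every smooth bilevel program, defined near $u^*$, with the same second-order data.
\end{definition}

\begin{remark}
These data contain the first and second derivatives of all the smooth functions that define (FP). If $u^*$ satisfies any sufficient condition for bi-local optimality that depends only on them, then $u^*$ is certified. In particular this is so under the hypotheses of \cite[Theorem 4.6]{LXZ}.
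\end{remark}

A certified solution need not be a local solution of (FP).

\begin{example}
Let $x\in\R$, $Y(x)=\R^2_+$ with $g=-y$, and
\[
F=6(y_1+y_2)-5x,\qquad f=\tfrac12(y_1+y_2)^2+y_1y_2-x(y_1+y_2).
\]
Then $S(x)=\{(x_+,0),(0,x_+)\}$, and $F\ge|x|$ on the graph of $S$. For $x>0$, the point $y=(x/3,x/3)$ is a KKT point of $(P_x)$ with zero multipliers and $F=-x$. Hence the origin is not a local solution of (FP).

It is, however, certified. Suppose that a program with the same second-order data violates Definition \ref{biloc} with $\eta(\delta)=3\delta$ for arbitrarily small $\delta$. We obtain points $0\ne u^l\to0$ such that $y^l$ is feasible for its follower and at least as good as the feasible point $(x^l_+,0)+(x^l)^2(1,1)$. Moreover, either $x^l=0$ or its upper level objective is negative at $u^l$. Any cluster point $(x,y)$ of $u^l/\|u^l\|$ then satisfies $y\in S(x)$, and either $x=0$ or $F(x,y)\le0$. This is impossible for a unit vector.
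\end{example}

\section{Persistence of the solutions of the lower level problem}
In this section we replace the smooth solution mapping by a system of smooth equations along which the follower stays optimal. Let $y^*\in Y(x^*)$. Put $g_0=f$, $I=\{i\ge1:g_i(u^*)=0\}$ and $I_0=I\cup\{0\}$. For $\nu=(\mu,\xi)$ define
\begin{gather*}
\LL(u;\nu)=\mu^Th(u)+\sum_{i\in I_0}\xi_ig_i(u),\qquad
\mathcal N=\{\nu:\xi\ge0,\ \nabla_y\LL(u^*;\nu)=0\},\\
\mathcal C=\{d_y:\J_yh(u^*)d_y=0,\ \nabla_yg_i(u^*)^Td_y\le0\ \ (i\in I_0)\}.
\end{gather*}

\begin{definition}
Condition (L) holds at $u^*$ if for every $d_y\in\mathcal C\setminus\{0\}$ there is $\nu\in\mathcal N$ with $d_y^T\nabla^2_{yy}\LL(u^*;\nu)d_y>0$.
\end{definition}

This is the classical no-gap condition in Fritz John form \cite{BS}. It allows $\xi_0=0$, and it does not make the local solution of $(P_x)$ exist or be unique for nearby $x$.

Let $P=\{i\in I_0:\xi_i>0\text{ for some }\nu\in\mathcal N\}$. Let $A(u)$ be the matrix whose columns are all $\nabla_yh_j(u)$ and the $\nabla_yg_i(u)$ with $i\in P$. Omitting zero components, we regard $\mathcal N$ as a subset of $\ker A(u^*)$. Choose a nonsingular submatrix $A_{11}(u^*)$ of order ${\rm rank}\,A(u^*)$, and partition $A$ accordingly; empty blocks are allowed. Near $u^*$ set
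\[
\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad \mathcal M=\{u:h(u)=0,\ g_I(u)=0,\ \Sigma(u)=0\}.
\]
The equation $\Sigma(u)=0$ says that $A(u)$ has the same rank as $A(u^*)$. Every $\nu=(\nu_1,\nu_2)\in\ker A(u^*)$ extends to the smooth vector $\nu(u)=(-A_{11}(u)^{-1}A_{12}(u)\nu_2,\ \nu_2)$, and
\begin{equation}\label{kernel}
\nu(u^*)=\nu,\qquad A(u)\nu(u)=(0,\ \Sigma(u)\nu_2).
\end{equation}

Under the Jacobian uniqueness conditions, $\mathcal M$ is the graph of the local solution mapping. Fixing the active constraints is familiar from the tightened problem of \cite{SS}, and minors were used in \cite{NWY} to express the Fritz John conditions. Those conditions enlarge the set of follower optima. Prescribing the exact rank gives a subset of it.

\begin{proposition}\label{persist}
Assume (L). There is $\varepsilon>0$ such that, for every $(x,y)\in\mathcal M\cap[\B_\varepsilon(x^*)\times\B_\varepsilon(y^*)]$, the point $y$ is the unique minimizer of $f(x,\cdot)$ on $Y(x)\cap\B_\varepsilon(y^*)$.
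\end{proposition}
\begin{proof}
Points of $\mathcal M$ near $u^*$ satisfy $y\in Y(x)$. If the claim fails, there are $u^l=(x^l,y^l)\in\mathcal M$ with $u^l\to u^*$, and $v^l\to y^*$ with $v^l\ne y^l$, such that
\begin{equation}\label{better}
h(x^l,v^l)=h(u^l),\qquad g_i(x^l,v^l)\le g_i(u^l)\quad(i\in I_0).
\end{equation}
We may assume $(v^l-y^l)/\|v^l-y^l\|\to d_y$, and then $d_y\in\mathcal C$. Take $\nu\in\mathcal N$ with $d_y^T\nabla^2_{yy}\LL(u^*;\nu)d_y>0$. After adding a small element of the convex cone $\mathcal N$, we have $\xi_i>0$ for all $i\in P$. The same signs hold for $\nu^l=\nu(u^l)$ when $l$ is large. So \eqref{better} gives $\LL(x^l,v^l;\nu^l)\le\LL(u^l;\nu^l)$, while \eqref{kernel} gives $\nabla_y\LL(u^l;\nu^l)=0$. Taylor expansion at $y^l$ yields $d_y^T\nabla^2_{yy}\LL(u^*;\nu)d_y\le0$, a contradiction.
\end{proof}

\begin{proposition}\label{vertical}
Assume (L). If the derivatives of $h$, $g_I$ and $\Sigma$ at $u^*$ vanish in the direction $(0,d_y)$, then $d_y=0$.
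\end{proposition}
\begin{proof}
After a change of sign, $d_y\in\mathcal C$. If $0\in P$, a multiplier with $\xi_0>0$ shows that $\nabla_yf(u^*)^Td_y=0$. Thus $d_y^TA(u^*)=0$ in all cases. For $\nu\in\mathcal N$, differentiate the second identity in \eqref{kernel} in the direction $(0,d_y)$ and multiply by $d_y^T$. This gives $d_y^T\nabla^2_{yy}\LL(u^*;\nu)d_y=0$ for every $\nu\in\mathcal N$, so $d_y=0$ by (L).
\end{proof}

\section{Optimality conditions and convergence of the augmented Lagrangian method}
Section 4.1 reduces (BP) to a smooth problem satisfying \eqref{nogap}. Section 4.2 shows that critical multipliers are then negligible, and Section 4.3 derives the convergence rate. Section 4.4 treats the method with inequality constraints. In statements about (NLP) it suffices that $\varphi$ and $c$ be $C^3$.

\subsection{The reduction of (BP) to a smooth problem}
Let $I_G=\{i:G_i(u^*)=0\}$ and consider
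\[
(RP)\qquad \min\ \alpha F(u)\quad{\rm s.t.}\quad c(u):=\big(H,\ G_{I_G},\ h,\ g_I,\ \Sigma\big)(u)=0,
\]
where $\alpha=1$ if $\nabla F(u^*)\in\rge\J c(u^*)^T$, and $\alpha=0$ otherwise. In both cases $u^*$ is a KKT point of (RP).

\begin{theorem}\label{reduce}
Assume (L).
\begin{itemize}
\item[(i)] If $u^*$ is a bi-local solution of (BP), it is a local minimizer of $F$ on $\{c=0\}$.
\item[(ii)] If $u^*$ is certified, then (RP) satisfies the no-gap SOSC \eqref{nogap} at $u^*$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $\delta\le\delta_0$ with $\eta(\delta)\le\varepsilon$. By Proposition \ref{persist}, every zero $u$ of $c$ near $u^*$ satisfies $y\in S_\delta(x)$. It also lies in $\Phi$, so $F(u)\ge F(u^*)$.

(ii) The critical cone of (RP) is $\ker J$, and $\Lambda$ is a translate of $\ker J^T$. Suppose that $0\ne d\in\ker J$ violates \eqref{nogap}. The affine function $\lambda\mapsto d^TQ_\lambda d$ is nonpositive on $\Lambda$, hence constant. Therefore $c''(u^*)(d,d)\perp\ker J^T$, and some $w$ solves $Jw+c''(u^*)(d,d)=0$. We can arrange that
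\begin{equation}\label{descent}
\nabla F(u^*)^Td\le0,\qquad \nabla F(u^*)^Tw+d^T\nabla^2F(u^*)d\le0 .
\end{equation}
Indeed, if $\alpha=1$, these two expressions equal $0$ and $d^TQ_\lambda d$. If $\alpha=0$, change the sign of $d$ if necessary, and add to $w$ a large multiple of a vector $w_0\in\ker J$ with $\nabla F(u^*)^Tw_0<0$.

Let $u(t)=(x(t),y(t))=u^*+td+\frac12t^2w$. Then $c(u(t))=O(|t|^3)$. By \eqref{descent} there is a constant $b$ with $F(u(t))<F(u^*)+bt^3$ for small $t>0$. Proposition \ref{vertical} shows that $d_x\ne0$. Inverting $t\mapsto d_x^T(x(t)-x^*)$, we obtain a smooth function $\theta$ of $x$ with $\theta(x(t))=t$ for small $|t|$.

We now change the program so that this curve becomes feasible. Replace $F$, $H$ and $G_{I_G}$ by
\[
F-b\,\theta(x)^3,\qquad H-H(u(\theta(x))),\qquad G_{I_G}-G_{I_G}(u(\theta(x))).
\]
Let $\phi$ be one of the functions $h_j$ or $g_i$, $i\in I_0$. Put $a_\phi(t)=\phi(u(t))$ for a constraint, and $a_f=0$. Let $e_\phi(t)$ be the column of the block matrix ${\rm diag}(0,\Sigma(u(t)))$ that corresponds to $\phi$, or zero if $\phi$ has no column in $A$. Replace $\phi$ by
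\begin{equation}\label{perturb}
\phi(x,y)-a_\phi(\theta(x))-e_\phi(\theta(x))^T\big(y-y(\theta(x))\big).
\end{equation}
Each subtracted term, and its gradient in $y$, is $O(\|x-x^*\|^3)$. So the second-order data are unchanged, and with them (L), the index sets and $A(u^*)$. Along the curve the new $H,G_{I_G},h,g_I$ vanish. The new matrix $A$ equals $A-{\rm diag}(0,\Sigma)$ there, so its Schur complement vanishes too. The new objective is below $F(u^*)$ at $u(t)$ for small $t>0$. By (i), $u^*$ is not a bi-local solution of the new program, so it is not certified.
\end{proof}

Classical local solutions are treated by keeping one copy of $y$ for each response of the follower, as in Mirrlees \cite{Mi}. Suppose that $S(x^*)=\{y^{*1},\dots,y^{*\ell}\}$ with $y^{*1}=y^*$, and that $Y(x)$ is uniformly bounded for $x$ near $x^*$. Call $u^*$ a \emph{certified local solution} if it is a local solution of every program with this boundedness property, the same problem $(P_{x^*})$, and the same second-order data at all points $(x^*,y^{*j})$.

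In this case (RP) has the variable $z=(x,y^1,\dots,y^\ell)$ and the objective $\alpha F(x,y^1)$, with $\alpha$ chosen by the same rule. Its constraints are $H=0$ and $G_{I_G}=0$ at $(x,y^1)$, the equations of the set $\mathcal M$ associated with $(x^*,y^{*j})$ at each $(x,y^j)$, and $f(x,y^j)=f(x,y^1)$ for $j\ge2$.

\begin{theorem}\label{several}
If $u^*$ is a certified local solution and (L) holds at each $(x^*,y^{*j})$, then this problem (RP) satisfies \eqref{nogap} at $z^*=(x^*,y^{*1},\dots,y^{*\ell})$.
\end{theorem}
\begin{proof}
Feasible points of (RP) near $z^*$ satisfy $y^1\in S(x)$. Otherwise, along a sequence of such points tending to $z^*$, there are $v\in Y(x)$ with $f(x,v)<f(x,y^j)$ for all $j$. By boundedness these $v$ have a cluster point. It lies in $S(x^*)$, which contradicts Proposition \ref{persist}. This proves the analogue of Theorem \ref{reduce}(i).

Now repeat the proof of (ii). Proposition \ref{vertical}, applied for each $j$, gives $d_x\ne0$. Form the correction in \eqref{perturb} for each curve $(x(t),y^j(t))$, now with $a_f(t)=f(x(t),y^j(t))-f(x(t),y^1(t))=O(|t|^3)$. Multiply the $j$th correction by a cutoff in $y$ that equals one near $y^{*j}$, the cutoffs having disjoint compact supports. The corrections vanish at $x=x^*$ and preserve boundedness and the second-order data. We reach the same contradiction.
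\end{proof}

Problem (RP) can be written down from an approximate solution. Tests by linear programming of the type below were used in \cite{Wr}. With several responses, the lower level tests are applied to each of them.

\begin{lemma}\label{identify}
Let $\|u^0-u^*\|\le\rho^{-2/3}$ and $\tau=\rho^{-1/4}$. For all sufficiently large $\rho$ the following rules are correct.
\begin{itemize}
\item[(a)] $I=\{i\ge1:g_i(u^0)\ge-\tau\}$ and $I_G=\{i:G_i(u^0)\ge-\tau\}$.
\item[(b)] $i\in P$ if and only if some $\nu$ with $\xi\ge0$, $\xi_i=1$, $\|\nu\|_\infty\le1/\tau$ satisfies $\|\nabla_y\LL(u^0;\nu)\|_\infty\le\tau$.
\item[(c)] Gaussian elimination on $A(u^0)$ with pivots of modulus greater than $\tau$, continued until none is left, selects an admissible block $A_{11}$.
\item[(d)] $\alpha=1$ if and only if some $\lambda$ with $\|\lambda\|_\infty\le1/\tau$ satisfies $\|\nabla F(u^0)+\J c(u^0)^T\lambda\|_\infty\le\tau$.
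\end{itemize}
\end{lemma}
\begin{proof}
We have $\|u^0-u^*\|=o(\tau^2)$, which gives (a). In (b) and (d), replacing $u^0$ by $u^*$ changes the residual by $o(\tau)$. At $u^*$, without the bound $1/\tau$, the residual either vanishes for some fixed vector or is bounded away from zero, because affine images of polyhedra are closed. For (c), the Schur complement of each of the finitely many nonsingular submatrices of $A(u^*)$ changes by $o(\tau)$. By induction on the elimination steps, the entries of modulus greater than $\tau$ are exactly those that are nonzero at $u^*$.
\end{proof}

\subsection{Almost every multiplier is noncritical}
We turn to (NLP). Following Izmailov and Solodov \cite{IS}, a multiplier $\lambda\in\Lambda$ is \emph{critical} if $-Q_\lambda d\in N_C(d)$ for some $d\in C\setminus\{0\}$. For equality constraints this is a determinantal equation in $\lambda$, which in general may hold on all of $\Lambda$. We show that \eqref{nogap} prevents this. We use that semialgebraic set-valued maps have semialgebraic selections, and that semialgebraic maps are $C^1$ off a closed set of lower dimension \cite{vdD}.

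When $K=\{0\}$, the set $\Lambda$ is affine, and we write $\hl=\Pi_\Lambda(\lambda)$ for $\lambda\in\R^M$. Let $B(\lambda)$ be the symmetric operator on $\ker J$ defined by the quadratic form of $Q_{\hl}$. Let $s(\lambda)$ be the minimum of $1$ and the moduli of the eigenvalues of $B(\lambda)$. It is a Lipschitz function of $\hl$. Part (ii) below adapts Wegner's eigenvalue counting argument for random operators \cite{We}.

\begin{theorem}\label{generic}
Assume \eqref{nogap}.
\begin{itemize}
\item[(i)] The critical multipliers form a semialgebraic set of dimension less than $\dim\Lambda$.
\item[(ii)] If $K=\{0\}$, there is $\kappa_0$ such that, for $\lambda$ uniformly distributed on $[-1,1]^M$,
\[
{\rm Prob}\{s(\lambda)\le\epsilon\}\le\kappa_0\epsilon\qquad\forall\epsilon>0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) The set is semialgebraic. If it has full dimension, there are a nonempty relatively open $U\subset\ri\Lambda$ and a $C^1$ map $d:U\to C\cap\Sp$ with $-Q_\lambda d(\lambda)\in N_C(d(\lambda))$. Since $C$ is a cone, $d(\lambda)^TQ_\lambda d(\lambda)=0$ on $U$. Fix $\lambda\in U$ and differentiate this identity in the direction $\lambda'-\lambda$, where $\lambda'\in\Lambda$. The derivative $\dot d$ satisfies $\pm\dot d\in T_C(d)$, so $\dot d^TQ_\lambda d=0$. What remains is $d^T(Q_{\lambda'}-Q_\lambda)d=0$. Hence $d^TQ_{\lambda'}d=0$ for all $\lambda'\in\Lambda$, contrary to \eqref{nogap}.

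(ii) We may assume $\ker J\ne\{0\}$. Write $B(\lambda)=B_0+\sum_{i=1}^M\lambda_iB_i$. By \eqref{nogap},
\[
\gamma:=\min_{d\in\ker J\cap\Sp}\ \sum_{i=0}^M|d^TB_id|>0 .
\]
It suffices to treat $\epsilon<\min\{1,\gamma/2\}$. The ordered eigenvalues $\theta_j(\lambda)$ of $B(\lambda)$ are Lipschitz. Off a closed null set they have $C^1$ unit eigenvectors $d_j$, and there $\partial_i\theta_j=d_j^TB_id_j$. If $|\theta_j|\le\epsilon$ and $\lambda\in[-1,1]^M$, then $|d_j^TB_0d_j|\le\epsilon+\sum_i|\partial_i\theta_j|$. It follows that $\sum_i|\partial_i\theta_j|\ge\gamma/4$. So, almost everywhere on the cube,
\begin{equation}\label{count}
\mathbf 1_{\{s\le\epsilon\}}\le\frac4\gamma\sum_{i=1}^M\sum_j\mathbf 1_{\{|\theta_j|\le\epsilon\}}\,|\partial_i\theta_j| .
\end{equation}
Fix all coordinates except $\lambda_i$. For all but finitely many $t$, $\det(B(\lambda)-t\,{\rm Id})$ is a nonzero polynomial in $\lambda_i$ of degree at most $N$. Its order of vanishing at a point is at least the multiplicity of the eigenvalue $t$ there. Hence at most $N$ pairs $(j,\lambda_i)$ satisfy $\theta_j=t$. By the one-dimensional area formula,
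\[
\sum_j\int_{-1}^1\mathbf 1_{\{|\theta_j|\le\epsilon\}}|\partial_i\theta_j|\,d\lambda_i\le2\epsilon N .
\]
Averaging \eqref{count} over the cube gives ${\rm Prob}\{s\le\epsilon\}\le4MN\epsilon/\gamma$.
\end{proof}

\subsection{The convergence rate from a random multiplier}
Let $K=\{0\}$ and $L_\rho=L+\frac\rho2\|c\|^2$. We consider the classical iteration
\begin{equation}\label{iter}
z^{k+1}=\text{a stationary point of }L_\rho(\cdot,\lambda^k)\text{ nearest to }z^k,\qquad
\lambda^{k+1}=\lambda^k+\rho\,c(z^{k+1}).
\end{equation}
The deterministic part of the next theorem is a quantitative version of the result of \cite{IKS}, in which $\lambda^0$ need not be close to $\Lambda$.

\begin{theorem}\label{alm}
Let $K=\{0\}$ and assume \eqref{nogap}. There is $\kappa\ge2$ with the following property. Let $\rho\ge\kappa^3$, $\|z^0-z^*\|\le\rho^{-2/3}$ and $\lambda^0\in[-1,1]^M$. If $s(\lambda^0)\ge\kappa\rho^{-1/3}$, then \eqref{iter} defines a unique sequence, and for some $\lambda^\infty\in\Lambda$ and all $k$,
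\begin{equation}\label{rate}
\|(z^{k+1}-z^*,\lambda^{k+1}-\lambda^\infty)\|\le\frac{\kappa}{s(\lambda^0)\rho}\|\lambda^k-\lambda^\infty\|\le\rho^{-2/3}\|\lambda^k-\lambda^\infty\| .
\end{equation}
For uniformly distributed $\lambda^0$ this happens with probability at least $1-\kappa_0\kappa\rho^{-1/3}$.
\end{theorem}
\begin{proof}
Let $z^*=0$, $s_0=s(\lambda^0)$, $V=\rge J$ and $e^k=\lambda^k-\hl^k\in V$. The vectors $\hl^0$ and $e^0$ are bounded uniformly over the cube. The constants $\kappa_1,\dots,\kappa_4$ below do not depend on $\kappa$, $\rho$ or $\lambda^0$, and we take $\kappa$ large in terms of them.

\emph{Step 1: one iteration.} Let $\lambda=\hl+e$ satisfy
\begin{equation}\label{induct}
\|\hl-\hl^0\|\le1,\qquad s(\lambda)\ge s_0/2,\qquad\|e\|\le\|e^0\| .
\end{equation}
Put $r(z)=c(z)-Jz$ and $p(z)=\nabla_zL(z,\hl)-Q_{\hl}z$. Both are $O(\|z\|^2)$, their Jacobians are $O(\|z\|)$, and $\J r$ is Lipschitz. Decompose
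\[
\lambda+\rho c(z)=\hl+w+v(z),\qquad w\in V,\quad v(z)=\rho\,\Pi_{V^\perp}r(z).
\]
The stationarity of $z$ and the definition of $w$ together read
\begin{equation}\label{fixed}
\mathcal K(z,w):=\begin{pmatrix}Q_{\hl}z+J^Tw\\ Jz\end{pmatrix}
=\begin{pmatrix}-p(z)-\J r(z)^T(w+v(z))\\ (w-e)/\rho-\Pi_Vr(z)\end{pmatrix}=:T(z,w).
\end{equation}
The operator $\mathcal K$ on $\R^N\times V$ satisfies $\|\mathcal K^{-1}\|\le\kappa_1/s_0$. Indeed, its second row determines the component of $z$ orthogonal to $\ker J$. The projection of its first row onto $\ker J$ determines the other component through $B(\lambda)^{-1}$. Finally $w$ is determined because $J^T$ is injective on $V$.

If $z$ is stationary and $\|z\|\le3\rho^{-2/3}$, then $v(z)=O(\rho^{-1/3})$. The first row of \eqref{fixed} gives $\|w\|=O(\|z\|(1+\|w\|))$. Hence $(z,w)$ lies in the ball of radius $\kappa_2\rho^{-2/3}$ about $0$, for some $\kappa_2\ge1$. On this ball $T$ has Lipschitz constant at most $\kappa_3\rho^{-1/3}$; the dominant term is $\J r(z)^Tv(z)$. So $\mathcal K^{-1}T$ has Lipschitz constant at most $\kappa_1\kappa_3/\kappa\le\frac12$.

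Put $q=2\kappa_1/(s_0\rho)$. Since $q\le2\kappa_1\rho^{-2/3}/\kappa$, for large $\kappa$ we have
\begin{equation}\label{q}
q\le\rho^{-2/3}\le\tfrac12,\qquad q\|e^0\|\le\rho^{-2/3}.
\end{equation}
As $\|\mathcal K^{-1}T(0,0)\|\le\frac12q\|e\|$, the contraction principle gives exactly one solution of \eqref{fixed} in the ball, and
\[
\|(z,w)\|\le q\|e\|\le\rho^{-2/3}.
\]
No other stationary point has norm at most $3\rho^{-2/3}$. Thus this $z$ is the unique stationary point nearest to any given point of $\B_{\rho^{-2/3}}(0)$.

\emph{Step 2: the sequence.} Since $\Lambda$ is a translate of $V^\perp$, we have $e^{k+1}=w$ and $\hl^{k+1}=\hl^k+v(z^{k+1})$. As long as \eqref{induct} holds, Step 1 and \eqref{q} give
\[
\|(z^{k+1},e^{k+1})\|\le q\|e^k\|,\qquad
\|\hl^{k+1}-\hl^k\|\le\kappa_4\rho q^2\|e^k\|^2\le\kappa_4\rho^{-1/3}\|e^k\| .
\]
The total movement of $\hl^k$ is at most $2\kappa_4\|e^0\|s_0/\kappa$. For large $\kappa$ this keeps \eqref{induct} valid for all $k$. So $\hl^k\to\lambda^\infty\in\Lambda$, and $\|\hl^{k+1}-\lambda^\infty\|\le2\kappa_4\rho^{-1/3}\|e^{k+1}\|\le\|e^{k+1}\|$. The left side of \eqref{rate} is therefore at most $2q\|e^k\|\le2q\|\lambda^k-\lambda^\infty\|$. This proves \eqref{rate} when $\kappa\ge4\kappa_1$. The probability bound follows from Theorem \ref{generic}(ii).
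\end{proof}

The probability of failure can be removed without increasing $\rho$. Restart from $z^0$ with an independent $\lambda^0$ whenever a step is undefined or violates
\begin{equation}\label{test}
\|z^{k+1}-z^0\|\le2\rho^{-2/3},\qquad\|\lambda^{k+1}-\lambda^k\|\le2^{-k}\rho^{1/4}.
\end{equation}

\begin{corollary}\label{restart}
Let $K=\{0\}$ and assume \eqref{nogap}. For all large $\rho$ and all $z^0\in\B_{\rho^{-2/3}}(z^*)$, with probability one there are finitely many restarts and the last run converges R-linearly to a point of $\{z^*\}\times\Lambda$.
\end{corollary}
\begin{proof}
Let $z^*=0$. The runs described by Theorem \ref{alm} satisfy \eqref{test} for large $\rho$, so there are almost surely finitely many restarts. Write $\omega=1+\|\lambda\|$. We claim that for some $\epsilon>0$,
\begin{equation}\label{isol}
\nabla_zL(z,\lambda)=0,\quad\omega\|z\|\le\epsilon\quad\Longrightarrow\quad\epsilon\|z\|^2\le\omega\|c(z)\| .
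\end{equation}
Otherwise there is a sequence of pairs with $\nabla_zL(z,\lambda)=0$, $z\ne0$, $\omega\|z\|\to0$, $\omega c(z)=o(\|z\|^2)$ and $z/\|z\|\to d$. Then $Jz=O(\|z\|^2)$, so $d\in\ker J$. The vector $a=\nabla_zL(0,\lambda)$ lies in $\rge J^T$ and is $O(\omega\|z\|)$, so $a^Tz=O(\omega\|z\|^3)$. By the trapezoidal rule,
\[
L(z,\lambda)-L(0,\lambda)=\tfrac12a^Tz+O(\omega\|z\|^3)=o(\|z\|^2).
\]
Since $\omega c(z)=o(\|z\|^2)$, also $L(z,\lambda')-L(0,\lambda')=o(\|z\|^2)$ for each fixed $\lambda'\in\Lambda$. Hence $d^TQ_{\lambda'}d=0$ on $\Lambda$, contrary to \eqref{nogap}.

In a run that always satisfies \eqref{test}, $\lambda^k$ converges R-linearly and $\omega\|z^k\|=O(\rho^{1/4-2/3})$. Moreover $\nabla_zL(z^{k+1},\lambda^{k+1})=0$ and $\|c(z^{k+1})\|\le2^{-k}$. Now \eqref{isol} shows that $z^k\to0$ R-linearly, and the limit of $\lambda^k$ lies in $\Lambda$.
\end{proof}

We can now state the result for bilevel programs.

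\begin{theorem}\label{main}
Let $u^*$ be a certified bi-local solution of (BP) at which (L) holds. There are $\bar\rho$ and $\bar\kappa$ such that the following holds for every $\rho\ge\bar\rho$ and every $u^0\in\B_{\rho^{-2/3}}(u^*)$. Form (RP) by the rules of Lemma \ref{identify}, draw $\lambda^0$ uniformly from $[-1,1]^M$, and run \eqref{iter} from $(u^0,\lambda^0)$.
\begin{itemize}
\item[(i)] With probability at least $1-\bar\kappa\rho^{-1/3}$, the sequence $(u^k,\lambda^k)$ converges to a KKT pair $(u^*,\lambda^\infty)$ of (RP), Q-linearly with quotient at most $\rho^{-2/3}$.
\item[(ii)] With the restart rule \eqref{test}, $u^k\to u^*$ R-linearly with probability one.
\end{itemize}
Under the hypotheses of Theorem \ref{several}, the same holds for a certified local solution, with $z=(x,y^1,\dots,y^\ell)$ in place of $u$.
\end{theorem}
\begin{proof}
Lemma \ref{identify} produces one of finitely many problems (RP), which differ in the choice of pivot blocks. Each satisfies \eqref{nogap}, by Theorem \ref{reduce} or Theorem \ref{several}. Apply Theorem \ref{alm} and Corollary \ref{restart} to each of them and take the largest constants.
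\end{proof}

\subsection{An index theorem for inequality constraints}
Condition \eqref{nogap} survives when the active inequalities are made equalities and the others are dropped, so Theorem \ref{alm} applies to any (NLP) after this identification. We now keep the inequalities and study the scheme of \cite{FS,LXZ} itself. Let
\begin{gather*}
L_\rho(z,\lambda)=\varphi(z)+\tfrac1{2\rho}\big(\|\Pi_{K^\circ}(\lambda+\rho c(z))\|^2-\|\lambda\|^2\big),\\
\sigma(z,\lambda)=\big\|\big(\nabla_zL(z,\lambda),\ \lambda-\Pi_{K^\circ}(\lambda+c(z))\big)\big\|,\qquad\sigma_k=\sigma(z^k,\lambda^k).
\end{gather*}
Given $\hat c>0$ and a nonnegative function $\psi(t)=o(t)$, a step is any pair $(z^{k+1},\lambda^{k+1})$ with
\begin{equation}\label{scheme}
\begin{gathered}
\|\nabla_zL_{\rho_k}(z^{k+1},\lambda^k)\|\le\psi(\sigma_k),\qquad\lambda^{k+1}=\Pi_{K^\circ}(\lambda^k+\rho_kc(z^{k+1})),\\
\|(z^{k+1}-z^k,\lambda^{k+1}-\lambda^k)\|\le\hat c\,\sigma_k .
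\end{gathered}
\end{equation}
Call $\lambda^*\in\Lambda$ \emph{attracting} if for every large $\hat c$, every $\psi$ and every $q\in(0,1)$ there are $\bar\rho$ and a neighborhood of $(z^*,\lambda^*)$ with the following property. For all $\rho_k\ge\bar\rho$ and all starting points in the neighborhood with $\lambda^0\in K^\circ$, a next step always exists, and every resulting sequence converges to a point of $\{z^*\}\times\Lambda$, Q-linearly with quotient at most $q$, and Q-superlinearly if $\rho_k\to\infty$.

We use the Euler characteristic $\chi$ of semialgebraic sets \cite[Chapter 4]{vdD}. It is additive, it equals $(-1)^k$ on a relatively open convex polyhedron of dimension $k$, and it is the usual Euler characteristic on compact sets. If $X$ is a semialgebraic subset of a product, with fibres $X_a$, then $a\mapsto\chi(X_a)$ takes finitely many values and has semialgebraic level sets, and
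\[
\chi(X)=\int\chi(X_a)\,d\chi:=\sum_jj\,\chi(\{a:\chi(X_a)=j\}).
\]
Define the \emph{index} of $\lambda\in\Lambda$ by
\[
\ind(\lambda)=1-\chi\big(\{d\in C\cap\Sp:d^TQ_\lambda d\le0\}\big).
\]
Both parts of the next lemma are standard, and (ii) is a case of Khimshiashvili's formula \cite{Kh}. We include proofs because our functions are only $C^1$.

\begin{lemma}\label{top}
(i) If $X\subset\R^N\times[0,1]$ is compact and semialgebraic and its fibres $X_t$ increase with $t$, then $\chi(X_t)=\chi(X_0)$ for all small $t>0$.

(ii) If $\beta:\R^N\to\R$ is $C^1$ and positively homogeneous of degree two, with no critical point except $0$, then the Brouwer degree of $\nabla\beta$ on a ball about $0$ is $1-\chi(\{d\in\Sp:\beta(d)\le0\})$.
\end{lemma}
\begin{proof}
(i) Choose $t_0$ such that $\chi(X_t)$ is constant on $(0,t_0]$, and restrict $X$ to $[0,t_0]$. Since $\chi((0,t_0])=0$, projection to $t$ gives $\chi(X)=\chi(X_0)$. The projection onto $X_{t_0}$ has compact intervals as fibres, so $\chi(X)=\chi(X_{t_0})$.

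(ii) By Euler's identity, $0$ is a regular value of $\beta|_\Sp$. Both sides are therefore stable under $C^1$-small changes of $\beta|_\Sp$, and we may take it to be a smooth Morse function. The gradient of $\beta+\|d\|^4$ has degree $1$ on a large ball, and its local degree at $0$ is that of $\nabla\beta$. Its other zeros correspond to the critical points of $\beta|_\Sp$ with negative value, and have the same Morse indices. Their local degrees add up to $\chi(\{d\in\Sp:\beta(d)\le0\})$.
\end{proof}

\begin{theorem}\label{index}
Every noncritical multiplier $\lambda^*$ with $\ind(\lambda^*)\ne0$ is attracting.
\end{theorem}

Under \eqref{single} the multiplier is noncritical and has index $1$, so this includes the case treated in \cite{FS}.

\begin{proof}
Let $z^*=0$ and $Q=Q_{\lambda^*}$. By \cite[Proposition 1.43]{IS}, noncriticality gives the error bound
\begin{equation}\label{eb}
\|z\|+{\rm dist}(\lambda,\Lambda)=O(\sigma(z,\lambda))\quad\text{near }(0,\lambda^*).
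\end{equation}
Let $E$ consist of the equality indices and those with $\lambda_i^*>0$, and let $Z$ consist of the other active indices. Then $C=\{d:J_Ed=0,\ J_Zd\le0\}$. Call $b\in\R^Z_+$ \emph{admissible} if $b_i>0$ only when the row $J_i$ vanishes on $C$. Let $\pi_b(a)$ have the components $a_i$ for $i\in E$, $\max\{a_i,-b_i\}$ for $i\in Z$, and $0$ otherwise. Put
\[
\Gamma(d;v,b,\rho)=Qd+\rho J^T\pi_b(v+Jd).
\]

\emph{Step 1: there are $R,\bar\rho\ge1$ such that $\|\Gamma\|\ge1$ whenever $\|d\|=R$, $\|v\|\le1$, $b$ is admissible and $\rho\ge\bar\rho$.} Otherwise, by homogeneity in $(d,v,b)$, there are unit vectors $d^l\to d$, vectors $v^l\to0$, admissible $b^l$ and $\rho_l\to\infty$ with
\[
Qd^l+\rho_lJ^T\pi_{b^l}(a^l)\to0,\qquad a^l=v^l+Jd^l .
\]
Taking the inner product with $d^l/\rho_l$ gives $(a^l)^T\pi_{b^l}(a^l)\to0$. Since $a^T\pi_b(a)\ge\|\pi_0(a)\|^2$, we get $\pi_0(Jd)=0$, that is, $d\in C$. If $J_i$ does not vanish on $C$, the $i$th component of $\pi_{b^l}(a^l)$ is nonnegative, and it is eventually zero when $J_id<0$. Thus $J^T\pi_{b^l}(a^l)\in N_C(d)$ for large $l$. Hence $-Qd\in N_C(d)$, contrary to noncriticality.

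\emph{Step 2: the degree.} By Step 1 we may scale $(v,b)$ to $(0,0)$ without changing the degree of $\Gamma$ on $\B_R(0)$. Now $\Gamma(\cdot;0,0,\rho)$ is the gradient of $\frac12d^TQd+\frac\rho2\|\pi_0(Jd)\|^2$. By Lemma \ref{top}(ii) the degree is $1-\chi(X_{1/\rho})$, where
\[
X_t=\{d\in\Sp:d^TQd\le0,\ t\,d^TQd+\|\pi_0(Jd)\|^2\le0\}.
\]
After enlarging $\bar\rho$, Lemma \ref{top}(i) shows that it equals $1-\chi(X_0)=\ind(\lambda^*)\ne0$.

\emph{Step 3: a step exists.} Let $(z,\lambda)$ be near $(0,\lambda^*)$ and $\rho\ge\bar\rho$. Put $\hl=\Pi_\Lambda(\lambda)$ and $e=\|\lambda-\hl\|$. If $e=0$, the pair $(0,\lambda)$ is a step for large $\hat c$, by \eqref{eb}. Otherwise let $v=(\lambda-\hl)/e$ and $b=\hl_Z/e$. This $b$ is admissible because $\hl\in\Lambda$. For $\|d\|\le R$ put $z^+=ed/\rho$. If $\lambda$ is close enough to $\lambda^*$, then
\[
\lambda^+:=\Pi_{K^\circ}(\lambda+\rho c(z^+))=\hl+e\big(\pi_b(v+Jd)+O(e/\rho)\big).
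\]
Since $\nabla_zL_\rho(z^+,\lambda)=\nabla_zL(z^+,\hl)+\J c(z^+)^T(\lambda^+-\hl)$, it follows that
\[
\frac\rho e\,\nabla_zL_\rho(z^+,\lambda)=\Gamma(d;v,b,\rho)+O(e+\|\hl-\lambda^*\|),
\]
uniformly in $d$ and $\rho$. The error is less than $1$ on a neighborhood independent of $\rho$. By Steps 1 and 2, the left side vanishes for some $d\in\B_R(0)$. The resulting pair satisfies $\|z^+-z\|+\|\lambda^+-\lambda\|=O(\|z\|+e)$. By \eqref{eb} it is a step for every large $\hat c$.

\emph{Step 4: convergence.} For any step, $c(z^{k+1})-(\lambda^{k+1}-\lambda^k)/\rho_k\in N_{K^\circ}(\lambda^{k+1})$. As $\Pi_{K^\circ}$ is nonexpansive, $\sigma_k>0$ implies
\[
\sigma_{k+1}\le\vartheta_k\sigma_k,\qquad\vartheta_k=\psi(\sigma_k)/\sigma_k+\hat c/\rho_k .
\]
If $\sigma_k=0$, the sequence stays constant. For large $\bar\rho$ and small $\sigma_0$ we have $\vartheta_k\le\frac12$. The steps then have total length at most $2\hat c\sigma_0$, so the iterates remain where Step 3 applies. They converge to a limit $\zeta$, which lies in $\{0\}\times\Lambda$ by \eqref{eb}. If $\kappa_5$ is a local Lipschitz constant of $\sigma$, then
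\[
\|(z^{k+1},\lambda^{k+1})-\zeta\|\le2\hat c\,\sigma_{k+1}\le2\hat c\,\kappa_5\vartheta_k\|(z^k,\lambda^k)-\zeta\| .
\]
This gives both rates.
\end{proof}

\begin{theorem}\label{euler}
Assume \eqref{nogap}. Then
\begin{equation}\label{formula}
\int_{\ri\Lambda}\ind(\lambda)\,d\chi=(-1)^{\dim\Lambda}.
\end{equation}
Moreover, the following assertions hold.
\begin{itemize}
\item[(i)] If $C$ is a subspace, in particular if a strictly complementary multiplier exists, then all multipliers outside a set of dimension less than $\dim\Lambda$ are attracting.
\item[(ii)] Fix $c$ and $\nabla\varphi(z^*)$. The Hessians $W=\nabla^2\varphi(z^*)$ for which \eqref{nogap} holds and no multiplier is attracting lie in a semialgebraic set of positive codimension in the space of symmetric matrices.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k=\dim\Lambda$ and $X=\{(\lambda,d)\in\ri\Lambda\times(C\cap\Sp):d^TQ_\lambda d\le0\}$. For fixed $d$, the affine function $\lambda\mapsto d^TQ_\lambda d$ is positive somewhere on $\ri\Lambda$, by \eqref{nogap}. So the fibre of $X$ over $d$ is empty, or is the disjoint union of two relatively open convex polyhedra of dimensions $k$ and $k-1$. In either case its Euler characteristic is $0$, and hence $\chi(X)=0$. Projecting to $\lambda$ instead shows that the integral equals $\chi(\ri\Lambda)-\chi(X)=(-1)^k$.

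(i) At a noncritical multiplier the form $Q_\lambda$ is nonsingular on $C$. If it has $j$ negative eigenvalues, the set that defines the index has the homotopy type of a sphere of dimension $j-1$. So $\ind(\lambda)=(-1)^j$, and Theorems \ref{generic}(i) and \ref{index} apply.

(ii) The sets $\Lambda$ and $C$ do not depend on $W$. Call $W$ good if it has a noncritical multiplier of nonzero index. By Theorem \ref{index}, it suffices to show that the semialgebraic set of those $W$ that satisfy \eqref{nogap} and are not good has empty interior. For such a $W$, \eqref{formula} provides $\lambda$ with $\ind(\lambda)\ne0$. By Lemma \ref{top}(i), $\lambda$ has the same index for $W-t\,{\rm Id}$ when $t>0$ is small. If $\lambda$ is critical for $W-t\,{\rm Id}$, then $t$ is an eigenvalue of the form $Q_\lambda$ on the span of a face of $C$. This happens for only finitely many $t$. So $W-t\,{\rm Id}$ is good for all small $t>0$.
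\end{proof}

For (FP) under the Jacobian uniqueness conditions, the same proof works with the projector onto the $(x,y)$ variables in place of ${\rm Id}$, since it is positive definite on the span of $C$. Assertion (ii) thus holds for generic $\nabla^2F(u^*)$. The exceptional set cannot be removed.

\begin{example}\label{counter}
Consider
\[
\min\ z_1z_2\quad{\rm s.t.}\quad z_1^2-z_2^2=0,\quad-z_1\le0,\quad-z_2\le0 .
\]
At $z^*=0$ we have $\Lambda=\R\times\{0\}^2$, $C=\R^2_+$ and $d^TQ_\lambda d=2d_1d_2+2\lambda_1(d_1^2-d_2^2)$. So \eqref{nogap} holds. The index is $-1$ at the critical multiplier $0$, and it is zero elsewhere.

No multiplier $\lambda^*$ is attracting. By symmetry assume $\lambda_1^*\ge0$. Take $\psi=0$, $z^0=0$ and $\lambda^0=(a_0,0,\epsilon)$, where $a_0>0$ is near $\lambda_1^*$ and $0<\hat c\epsilon\le a_0/2$. Then $\sigma_0=\epsilon$. A step $(z,\lambda^1)$ with $\lambda^1=(a,\beta_1,\beta_2)$ must satisfy $|a-a_0|\le a_0/2$ and
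\[
\beta_1=z_2+2az_1=(-\rho_0z_1)_+,\qquad\beta_2=z_1-2az_2=(\epsilon-\rho_0z_2)_+ .
\]
Then $(1+4a^2)z_1=\beta_2+2a\beta_1\ge0$. Hence $\beta_1=0$, $z_2=-2az_1$ and $(1+4a^2-2a\rho_0)z_1=\epsilon$. For large $\rho_0$ this contradicts $z_1\ge0$, so no step exists. Adding a follower who minimizes $y^2$ gives a bilevel program that satisfies the Jacobian uniqueness conditions and \eqref{nogap}, for which the conclusion of \cite[Theorem 4.7]{LXZ} fails at every multiplier.
\end{example}

\section{Conclusions}
The no-gap second-order condition gives a linear rate for the augmented Lagrangian method with a fixed penalty, although the solution may minimize no augmented Lagrangian. For equality constraints a random initial multiplier suffices. For inequality constraints a suitable multiplier exists for a topological reason, apart from a degenerate case that identification of the active constraints removes. For bilevel programs, the rank reformulation carries the rate over to every certified solution at which the lower level satisfies its no-gap condition. All these results are local in the primal variables. The subproblem solutions are in general saddle points, and problem \eqref{saddle} shows that this cannot be avoided.

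\end{document}
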